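# Estimating the Law of Functional Data under the Strong Markov Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Naepels and Panaretos (2026) proposed the Markov property as a substitute for smoothness in functional data analysis, and used it to estimate Gaussian covariances. We show that its strong form makes the entire law of a random curve estimable at a nearly parametric rate. The data are $n$ independent copies, observed continuously and without noise, of a real-valued continuous strong Markov process with uniformly sub-exponential marginals. We assume neither Gaussianity nor any regularity of the transition kernels. The estimator reroutes the observed curves where they meet. It is unbiased and has no tuning parameter. On any grid of $p$ times, its expected Wasserstein error for the average absolute distance is $O(n^{-1/2}\log^5(np))$. If the process is Hölder continuous in mean, of any positive order, the error on the path space $L^1[0,1]$ is $O(n^{-1/2}\log^5 n)$, which is minimax optimal up to the logarithm. Some dependence on $\log p$ is necessary, and continuity alone does not permit uniformly consistent estimation. Under the simple Markov property no polynomial rate is possible, even for smooth curves.

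## 1 Introduction

### 1.1 Parsimony beyond second-order structure

Much of functional data analysis concerns means and covariances. These determine a Gaussian law, but in general they suffice neither to simulate new curves nor to evaluate nonlinear functionals. For such tasks the estimand is the law itself, and smoothness is of little help. For curves with Sobolev regularity, the empirical measure converges in Wasserstein distance at a logarithmic worst-case rate. Even exponentially decaying coefficients give no polynomial rate (Lei, 2020). For Brownian motion in the uniform norm, the rate is $(\log n)^{-1/2}$ (see He and Yuan, 2026).

Naepels and Panaretos (2026) argue that parsimony can be placed on the dependence structure instead. They view the Markov property as a shape constraint on a Gaussian covariance, and obtain an estimator that needs no tuning in dense designs. Markov models had earlier been used to complete fragmented curves (Delaigle and Hall, 2016). This raises the question of whether the Markov property can deliver the whole law once Gaussianity is dropped.

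The evidence from finite dimensions is discouraging. Bartl and Eckstein (2025) show that a Markov chain in $[0,1]^p$, $p\ge3$, has the same minimax Wasserstein rate $n^{-1/p}$ as an arbitrary law. Faster rates have been obtained under Lipschitz conditions on kernels or densities (Backhoff et al., 2022; Vandermeulen et al., 2024; Bartl and Eckstein, 2025). Rates for drift estimation from independent diffusion paths likewise rest on smoothness of the coefficients (Comte and Genon-Catalot, 2020).

Curves have a feature that vectors lack: two continuous real functions cannot change order without meeting. Under the strong Markov property, their futures can be exchanged when they do. We show that this symmetry can replace all regularity assumptions on the dynamics.

### 1.2 Contributions

Our results concern real-valued continuous strong Markov curves, observed completely and without noise.

- **An information bound.** The joint law of the answers to any $k$ questions of the form "is $X(t)>a$?" is estimated with Kullback–Leibler risk $O(k\log^6(nk)/n)$, although there are $2^k$ possible outcomes (Theorem 4.1).
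- **A nearly parametric rate for the path law.** With sub-exponential marginals, the Wasserstein risk on any $p$ times is $O(n^{-1/2}\log^5(np))$ (Theorem 4.2). Under a Hölder condition in mean, the minimax rate on $L^1[0,1]$ is $n^{-1/2}$ up to logarithms. The Hölder exponent affects only the constant (Corollary 4.3).
- **The role of the assumptions.** On suitable grids the minimax risk is at least of order $\min\{1,\sqrt{\log p/n}\}$, so some modulus of continuity is needed on path space (Theorem 4.4). The strong Markov property cannot be replaced by the simple one (Proposition 4.5).

Several ingredients are borrowed. Exchanging paths at meeting times goes back to Karlin and McGregor (1959); see Lowther (2009) for general inhomogeneous diffusions. Boubel and Juillet (2022) study laws made Markov by regluing. We use the duality of coalescing walks (Arratia, 1979; Tóth and Werner, 1998), in a way related to evolving sets (Morris and Peres, 2005). One counting step adapts the segment-tree argument of Chazelle et al. (1994). The passage from information to transport is in the spirit of Marton (1996), and uses the random conditioning of Montanari (2008) and Raghavendra and Tan (2012). The proofs are in the appendix.

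### 1.3 Background and notation

**Strong Markov curves.** Let $X$ be a random element of $C[0,1]$ with law $P$. We call $P$ *strong Markov* if there is a measurable family of laws $P_{t,x}$ with the following property. For every stopping time $\tau\le1$ of the natural filtration, the path after $\tau$ has conditional law $P_{\tau,X(\tau)}$ given the path up to $\tau$. Time homogeneity is not required. Examples include continuous nondegenerate Gaussian Markov processes, and solutions of well-posed scalar stochastic differential equations with bounded measurable coefficients.

Let $\mathcal S$ be the class of these laws, and set
$$\mathcal S(B)=\Big\{P\in\mathcal S:\ \sup_t\mathbb E\,e^{|X(t)|/B}\le2\Big\},\qquad \omega_P(h)=\sup_{|s-t|\le h}\mathbb E|X(s)-X(t)|.$$
We observe independent curves $X^1,\dots,X^n$ with law $P$, where $n\ge2$. Their empirical measure is $P_n$.

**Distances.** We write $W$ for the 1-Wasserstein distance with cost $\int_0^1|x(t)-y(t)|\,dt$. For a grid $\mathbf t=(t_1,\dots,t_p)$, we write $W_{\mathbf t}$ for the one with cost $p^{-1}\sum_j|x(t_j)-y(t_j)|$. By Kantorovich duality, each is the largest difference in expectation over all 1-Lipschitz functionals. Kullback–Leibler divergence is $\mathrm{KL}$ and mutual information is $I$. The letters $c,C$ denote positive universal constants, which may change from line to line.

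## 2 The strong Markov property as a symmetry constraint

Let $Y_1(t)\le\dots\le Y_n(t)$ be the ordered values of $X^1(t),\dots,X^n(t)$. Let $\mathcal R_n$ be the $\sigma$-field generated by these *ranked curves*. It records the picture obtained by drawing all the curves in one colour.

Two curves may meet infinitely often, but the picture still has a finite description. Call a partition $0=s_0<\dots<s_L=1$ *adapted* if each interval $[s_{l-1},s_l]$ contains a time at which all pairs of ranked curves that meet in that interval coincide. The groups of ranks tied at that time are the *blocks* of the interval. Different blocks are strictly separated throughout the interval, so each original curve stays within one block.

Let $\sigma_l(i)$ be the rank of $X^i(s_l)$, with ties broken by independent uniform variables.

**Proposition 2.1.**

1. *Let $D\subset[0,1]$ be countable and dense, with $0,1\in D$. Any $n$ continuous curves admit an adapted partition with points in $D$ that contains any prescribed finite subset of $D$.*
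2. *Let $P\in\mathcal S$ and fix a partition. On the event that it is adapted, and conditionally on $\mathcal R_n$, the permutation $\sigma_0$ is uniform. Each $\sigma_l$ is obtained from $\sigma_{l-1}$ by independent uniform shuffles of the blocks of $[s_{l-1},s_l]$.*

The conditional law in part 2 does not involve $P$. The ranked curves are therefore sufficient for the whole class $\mathcal S$.

## 3 Estimation under the strong Markov constraint

**Definition 3.1.** The *Markov transform* $\widehat P_n$ of the empirical measure is the conditional law of $X^1$ given $\mathcal R_n$.

Proposition 2.1 makes this a statistic and shows how to sample it at any finite set of times. Take an adapted partition containing those times, and draw a rank $r_0$ uniformly. For $l=1,\dots,L$, draw $r_l$ uniformly from the block of $[s_{l-1},s_l]$ that contains $r_{l-1}$. Return the values $Y_{r_l}(s_l)$. When the curves meet only in isolated pairwise crossings, this amounts to following the picture from left to right and tossing a fair coin at each crossing.

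By exchangeability,
$$\widehat P_n=\mathbb E[P_n\mid\mathcal R_n],\qquad \mathbb E\widehat P_n=P. \tag{1}$$
Thus $\widehat P_n$ is the Rao–Blackwell improvement of $P_n$. The name follows Naepels and Panaretos (2026), whose transform also recombines local empirical information into a Markov model.

## 4 Rates of convergence

### 4.1 Threshold patterns

Fix $(t_1,a_1),\dots,(t_k,a_k)\in[0,1]\times\mathbb R$. The *pattern* of a curve is $G(x)=(\mathbf 1\{x(t_j)>a_j\})_{j\le k}$. We write $P^G$ for its law under $P$.

**Theorem 4.1.** *For every $P\in\mathcal S$ and every choice of $k\ge1$ thresholds,*
$$\mathbb E\,\mathrm{KL}\big(\widehat P_n^G\,\big\|\,P^G\big)\le C\,\frac{k\log^6(nk)}{n}.$$

The pattern is not itself a Markov chain. Nevertheless, up to logarithms, each threshold costs one parameter. Constant curves already require that many.

The proof compares the estimator from $2m$ curves with the estimator from half of them. This gives a finite particle system, whose mutual information is bounded by the number of regions cut out by $k$ coalescing walks. A planar argument shows that this number is nearly linear in $k$.

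### 4.2 Wasserstein risk

**Theorem 4.2.** *Let $P\in\mathcal S(B)$. For every grid $\mathbf t$ of $p$ times,*
$$\mathbb E\,W_{\mathbf t}(\widehat P_n,P)\le CB\,\frac{\log^5(np)}{\sqrt n}.$$
*On path space,*
$$\mathbb E\,W(\widehat P_n,P)\le\inf_{p\ge1}\Big\{CB\,\frac{\log^5(np)}{\sqrt n}+2\,\omega_P(1/p)\Big\}.$$

The estimator does not depend on $p$, $B$ or $\omega_P$. It is consistent for every $P\in\mathcal S(B)$, since $\omega_P(h)\to0$ by uniform integrability.

For the proof, we reveal a curve through randomly placed thresholds. Passing from $k$ to $2k$ thresholds costs information of order $k/n$, up to logarithms. By positive dependence, it resolves variance at most of order $1/k$ in any Lipschitz functional. The transport cost is the square root of the product, and only logarithmically many doublings are needed.

**Corollary 4.3.** *Let $\mathcal S(B,H,\alpha)$ consist of the $P\in\mathcal S(B)$ with $\omega_P(h)\le Hh^\alpha$, where $0<\alpha\le1$. Then*
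$$\frac{cB}{\sqrt n}\le\inf_{\widetilde P}\sup_{P\in\mathcal S(B,H,\alpha)}\mathbb E\,W(\widetilde P,P)\le C\,\frac{B\alpha^{-5}\log^5n+H}{\sqrt n}.$$
*The infimum is over all estimators, and $\widehat P_n$ satisfies the upper bound.*

### 4.3 Limits of the Markov assumption

Let $\mathcal S_0\subset\mathcal S(2)$ consist of the strong Markov laws of $[0,1]$-valued continuous curves.

**Theorem 4.4.** *Let $p=4^K$ with $K\ge1$, and let $\mathbf t=(j/p)_{j\le p}$. Then*
$$\inf_{\widetilde P}\sup_{P\in\mathcal S_0}\mathbb E\,W_{\mathbf t}(\widetilde P,P)\ge c\min\Big\{1,\sqrt{\frac{\log p}{n}}\Big\}.$$
*Moreover, $\inf_{\widetilde P}\sup_{P\in\mathcal S_0}\mathbb E\,W(\widetilde P,P)\ge c$ for every $n$.*

For a fixed small error, the number of curves needed is therefore between two powers of $\log p$. The obstruction is a process that is active on many different time scales.

**Proposition 4.5.** *Let $d\ge2$. Consider the laws with the simple Markov property whose sample paths are $[0,1]$-valued, 1-Lipschitz polynomials of degree less than $d$. The minimax risk in $W$ over this class is at least $c_dn^{-1/d}$, for some $c_d>0$.*

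Since $d$ is arbitrary, smoothness and the simple Markov property together give no polynomial rate.

## 5 Concluding remarks

For real-valued continuous curves, the strong Markov property and a weak modulus of continuity make the path law almost as easy to estimate as a mean. The logarithmic exponents in our upper bounds are unlikely to be sharp.

The main restriction is complete, noiseless observation. Even for the loss $W_{\mathbf t}$, the estimator uses the meetings that occur between grid points. Whether the same rate is attainable from grid values alone is left open.

Proposition 2.1 also bears on testing. It allows exact simulation of the labelled sample given the ranked curves. Any statistic of finitely many time points therefore yields a finite-sample valid conditional test of the strong Markov property. We have not studied the power of these tests.

## Appendix: Proofs

### A.1 The Markov transform

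*Proof of Proposition 2.1.* (1) Every time $t$ has an open neighbourhood $O_t$ in which ranked curves that differ at $t$ do not meet. Any closed interval that contains $t$ and lies in $O_t$ has the required property. Let $a<b$ be consecutive prescribed points. Let $t$ be the supremum of the $d\in D\cap[a,b]$ such that $[a,d]$ has a suitable partition. Choose such a $d\in O_t$, and append an interval $[d,d']\subset O_t$ that contains $t$ and has $d'\in D\cap[a,b]$. If $t<b$ we can take $d'>t$, a contradiction. So $t=b$, and we take $d'=b$.

(2) Exchangeability shows that $\sigma_0$ is uniform. Fix $l$, a set $S$ of labels and a permutation $\pi$ of $S$. Let $\tau$ be the first time in $[s_{l-1},s_l]$ at which all $X^i$, $i\in S$, coincide.

If all curves except $X^i$ are held fixed, $\tau\wedge1$ is a stopping time for $X^i$. Apply the strong Markov property to one curve at a time. Given all paths up to $\tau$, their futures are then independent, with laws $P_{\tau,X^i(\tau)}$. Hence the joint law is preserved if, when $\tau$ is finite, we permute by $\pi$ the futures of the curves in $S$ and their tie-breaking variables from $s_l$ onwards.

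This operation leaves the ranked curves and $\sigma_0,\dots,\sigma_{l-1}$ unchanged. These objects determine whether the partition is adapted and whether $S$ is the label set of a block. When both hold, $\tau$ is finite and $\sigma_l$ is replaced by $\sigma_l\circ\pi$. The conditional law of $\sigma_l$ is thus invariant under all permutations within blocks. ∎

### A.2 Reduction to a finite system

Consider $N=2m$ *sites* $1,\dots,N$ and *gaps* $0,\dots,N$, where gap $a$ lies between sites $a$ and $a+1$. Each site holds one particle. Initially a uniformly chosen set of $m$ particles is red, the others are blue, and a uniformly chosen red particle is tagged.

A deterministic schedule prescribes steps $t=1,\dots,T$, with step $t$ leading from time $t-1$ to time $t$. Steps are of two types.

- A *swap* at gap $e_t\in\{1,\dots,N-1\}$ exchanges the particles at sites $e_t,e_t+1$ with probability $1/2$.
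- A *query* at a gap moves nothing, and records whether the tagged particle is above that gap.

Let $\eta_t$ be the set of red sites, $\xi_t$ the tagged site, and $G$ the vector of answers. On its own, $\xi$ is a Markov chain with uniform initial law, which we call the *free walk*. Its one-step matrices $K$ are symmetric and totally positive of order two (TP$_2$), meaning
$$K(x,y)K(x',y')\ge K(x,y')K(x',y)\qquad(x<x',\ y<y').$$
Products of TP$_2$ matrices are TP$_2$ by the Cauchy–Binet formula.

**Proposition A.1.** *For every schedule with $k\ge1$ queries, $I(\eta;G)\le Ck\log^6(Nk)/N$.*

**Proposition A.2.** *Let $\mu$ be a probability measure on $q$ pairs $z=(t,a)$ of a time and a gap. Put $g_z(x)=\mathbf 1\{x_t>a\}$ and $d(x,y)=\int|g_z(x)-g_z(y)|\,\mu(dz)$. For every schedule, the Wasserstein distance with cost $d$ satisfies*
$$\mathbb E\,W_d\big(\mathrm{Law}(\xi\mid\eta),\mathrm{Law}(\xi)\big)\le C\log^4(Nq)/\sqrt N.$$

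Both bounds remain valid when steps are uniform shuffles of blocks of consecutive sites. Indeed, such a shuffle is the limit in law of repeated sweeps of swaps through the block. Recording $\eta$ only at the ends of the shuffles can only decrease the left-hand sides. They are then continuous functions of a law on a fixed finite set, and the bounds do not depend on $T$.

*Proof of Theorems 4.1 and 4.2.* Take $N=2m$ curves and colour the first $m$ red. Among countably many candidates, choose the first partition that is adapted to all $N$ curves and contains the times of interest. Given $\mathcal R_N$, Proposition 2.1 says that the ranks form the system above, with block shuffles and with $X^1$ tagged. On the partition, $\widehat P_N$ is the image of $\mathrm{Law}(\xi)$ under the map from ranks to values.

The same partition is adapted to the red curves. Red curves in one block all coincide at some time, and those in different blocks never meet. So the red blocks are the red parts of the original blocks. Given $\eta$, the tagged particle starts uniformly among the red sites, and each shuffle places it uniformly among the red sites of its block. By Proposition 2.1 applied to the red curves, $\widehat P_m$ is therefore the image of $\mathrm{Law}(\xi\mid\eta)$. In particular, $\mathbb E[\widehat P_m\mid\mathcal R_N]=\widehat P_N$.

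Given $\mathcal R_N$, a threshold on values is a query on ranks. Hence
$$\mathbb E\,\mathrm{KL}(\widehat P_m^G\|P^G)-\mathbb E\,\mathrm{KL}(\widehat P_N^G\|P^G)=\mathbb E\,\mathrm{KL}(\widehat P_m^G\|\widehat P_N^G)\le Ck\log^6(Nk)/N.$$
By (1) and convexity, $\mathbb E\,\mathrm{KL}(\widehat P_N^G\|P^G)\le\mathbb E\,\mathrm{KL}(P_N^G\|P^G)\le2^k/N$, which tends to zero. Summing over $m=n,2n,4n,\dots$ proves Theorem 4.1.

For Theorem 4.2, put $R=p^{-1}\sum_j\{Y_N(t_j)-Y_1(t_j)\}$. If $R>0$, give the pair $(t_j,a)$ the mass $\{Y_{a+1}(t_j)-Y_a(t_j)\}/(pR)$, for $1\le a<N$. The cost defining $W_{\mathbf t}$ is then $Rd$, and $q\le pN$. Jensen's inequality gives $\mathbb ER\le2B\log(2N)$. Proposition A.2 yields
$$\mathbb E\,W_{\mathbf t}(\widehat P_m,\widehat P_N)\le CB\log^5(Np)/\sqrt N.$$
Also $\mathbb E\,W_{\mathbf t}(\widehat P_N,P)\le\mathbb E\,W_{\mathbf t}(P_N,P)\to0$. Summing over the same values of $m$ gives the first bound.

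Finally, replace each curve by the step function determined by its values at the times $j/p$. The mean $L^1$ error is at most $\omega_P(1/p)$ under $P$. By (1), the same holds in expectation under $\widehat P_n$. The triangle inequality gives the second bound. ∎

### A.3 From information to a count of patterns

For each swap step $r$, let $c_r$ and $d_r$ be uniform on $\{e_r,e_r+1\}$, all independent. The *past path* from $(t,x)$ starts at site $x$ at time $t$ and runs backwards. When it passes a swap $r$ while at $e_r$ or $e_r+1$, it moves to $c_r$. The *future path* from $(t,x)$ runs forwards, and moves to $d_r$ under the same condition.

Together the two paths answer all $k$ queries. Let $Z$ be the number of distinct patterns obtained as $(t,x)$ varies.

**Lemma A.3.** $\;I(\eta;G)\le m^{-1}\{1+12\log(1+m)\}\,\mathbb EZ$.

*Proof.* **Step 1: a coupling.** Call a swap $t$ *mixed* if exactly one of its two sites is red at time $t-1$. In that case let $c_t$ be the red site. Otherwise let $c_t$ be a fresh fair choice.

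The chain $\eta$ has uniform marginals and symmetric transitions. So, given $(\eta_s)_{s\ge t}$ and $(c_s)_{s>t}$, the set $\eta_{t-1}$ is a fair swap of $\eta_t$, and $c_t$ is uniform. The $c_t$ are therefore independent and uniform, as required. Given $\eta_{\le t}$, the tagged particle is uniform on $\eta_t$. Its history given $\xi_t=x$ has the conditional law of the past path from $(t,x)$.

Fix a pattern $A$. Let $J_t$ be the set of sites whose past path from time $t$ agrees with $A$. Let $h_t(x)$ be the probability that the future path from $(t,x)$ agrees with $A$. Define
$$S_t=\sum_{x\in J_t\cap\eta_t}h_t(x),\qquad H_t=\max_{x\in J_t}h_t(x),$$
with $\max\emptyset=0$. The future of the tagged particle is a free walk, so
$$\pi_t:=\mathbb P(G=A\mid\eta_{\le t})=m^{-1}\,\mathbb E[S_t\mid\eta_{\le t}].$$
Moreover, $\max_tH_t$ is at most the conditional probability, given $(c_r)$, that $A$ is counted in $Z$. Hence
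$$\sum_A\mathbb E\max_tH_t\le\mathbb EZ. \tag{2}$$

**Step 2: the chain rule.** We bound each term of the chain rule for $I(\eta;G)$ by a chi-squared divergence. The variance formula for sampling without replacement gives
$$I(\eta_0;G)\le\sum_A\frac{\operatorname{var}\pi_0}{\mathbb E\pi_0}\le\frac1m\sum_AH_0. \tag{3}$$
After time 0, only mixed swaps contribute. At a swap $t$, the function $h_{t-1}$ takes a common value $\bar h_t$ at the two sites, and $h_t$ takes the values $\bar h_t\pm D_t$, where $0\le D_t\le\bar h_t$.

Let $E_t$ be the event that $t$ is mixed and $c_t\in J_{t-1}$. At a mixed swap,
$$|\pi_t-\pi_{t-1}|=m^{-1}D_t\,\mathbb P(E_t\mid\eta_{<t}).$$
The function $(u,v)\mapsto u^2/v$ is jointly convex, so with $0/0=0$,
$$I(\eta_t;G\mid\eta_{<t})\le\sum_A\mathbb E\frac{(\pi_t-\pi_{t-1})^2}{\pi_{t-1}}\le\frac1m\sum_A\mathbb E\frac{D_t^2\mathbf 1_{E_t}}{S_{t-1}}. \tag{4}$$

**Step 3: a supermartingale.** For $\theta>0$, put
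$$U_t=\sum_{x\in J_t\cap\eta_t}\min\{h_t(x)/\theta,1\}\in[0,m].$$
This is a supermartingale for the filtration $\mathcal F_t=\sigma(\eta_{\le t},c_{\le t})$. It is unchanged by a query, by a swap of two blue sites, and by a mixed swap outside $E_t$. At a swap of two red sites, both belong to $J_t$ exactly when $c_t\in J_{t-1}$, and concavity of the minimum gives the claim. On $E_t\in\mathcal F_{t-1}$, its conditional mean falls by $\ell_t(\theta)/\theta$, where
$$\ell_t(\theta)=\tfrac12\big(D_t-|\theta-\bar h_t|\big)_+,\qquad\int_0^\infty\ell_t(\theta)\,d\theta=\tfrac12D_t^2.$$

On $E_t$, the inequality $\ell_t(\theta)>0$ forces $\theta<2\bar h_t\le2\min(S_{t-1},H_{t-1})$. Then $\theta(1+U_{t-1})\le3S_{t-1}$. Concavity of the logarithm gives
$$\mathbb E[\log(1+U_t)\mid\mathcal F_{t-1}]\le\log(1+U_{t-1})-\frac{\ell_t(\theta)\mathbf 1_{E_t}}{3S_{t-1}}.$$
The last term vanishes unless $2H_{t-1}>\theta$. Summing from the first time at which $2H_t>\theta$, we obtain
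$$\sum_t\mathbb E\frac{\ell_t(\theta)\mathbf 1_{E_t}}{3S_{t-1}}\le\log(1+m)\,\mathbb P\big(2\max_tH_t>\theta\big).$$
Integration over $\theta$ gives
$$\sum_t\mathbb E\frac{D_t^2\mathbf 1_{E_t}}{S_{t-1}}\le12\log(1+m)\,\mathbb E\max_tH_t.$$
Combining this with (2)–(4) proves the lemma. ∎

### A.4 Counting the patterns

Write $M=Nk$. Proposition A.1 follows from Lemma A.3 and the next result.

**Lemma A.4.** $\;\mathbb EZ\le Ck\log^5M$.

We first describe $Z$ geometrically. A *forward walk* lives on the gaps and moves at swap $r$ only if it is at $e_r$. It then goes to $e_r+1$ if $c_r=e_r$, and to $e_r-1$ otherwise. A *backward walk* does the same in reverse time, using $d_r$. Walks are martingales in their own direction of time. Walks of the same kind never cross, and they coalesce on meeting.

Checking one step at a time gives the following duality for $s\le u$. The past path from $(u,x)$ is above gap $a$ at time $s$ if and only if $x$ is above the forward walk from $(s,a)$ at time $u$. Future paths and backward walks are related in the same way.

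If query $j$ is made at step $t_j$ and gap $a_j$, define a *strand* $\gamma_j$ as follows. At times $t\ge t_j$ it is the forward walk from $(t_j,a_j)$. At times $t<t_j$ it is the backward walk from that point. We call the strand forward or backward accordingly. By duality, the pattern of $(t,x)$ is
$$\big(\mathbf 1\{x>\gamma_j(t)\}\big)_{j\le k}.$$

The *bundle* of a strand at time $t$ is the set of strands of the same kind at the same gap. A step is an *event* if it is a query or if some bundle changes. There are at most $k$ mergers of each kind, and so at most $3k$ events. Let $\mathcal T$ consist of $0$, $T$, and the times $r-1$ and $r$ for every event $r$.

Two walks *touch* during an interval if they are within distance one at some time in it.

**Lemma A.5.** *There is $\kappa\le C\log^2M$ such that, with probability at least $1-CM^{-3}$, the following holds for all $s<u$ in $\mathcal T$.*

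1. *The backward walks from time $u$ that touch any given forward walk from time $s$ during $[s,u]$ occupy at most $\kappa$ gaps at time $s$.*
2. *The forward walks from time $s$ that touch any given backward walk from time $u$ during $[s,u]$ occupy at most $\kappa$ gaps at time $u$.*

*Proof.* First fix deterministic times $s<u$. Let $K$ be the transition matrix of the free walk from $s$ to $u$. It is doubly stochastic and TP$_2$. Define
$$\varphi(a)=\sum_{x\le a<y}K(x,y)=\sum_{y\le a<x}K(x,y),\qquad\psi(a)=1+\lfloor\varphi(a)\rfloor.$$
By duality, a walk of either kind started at $a$ and run across $[s,u]$ has a displacement whose positive and negative parts both have mean $\varphi(a)$. By the martingale property, $\varphi(a)$ increases when either end of $[s,u]$ is extended.

Call $\sum_{a\in V}1/\psi(a)$ the *weight* of a set $V$ of gaps. Set
$$\rho=\lceil8\log_2M\rceil,\qquad w=4\rho\{1+\log(N+1)\},\qquad\kappa=\lceil48ew\rceil.$$

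**Step 1: the range of a walk has weight at most $w$, except with probability $2\cdot2^{-\rho}$.** Once a walk is at $a$, Doob's inequality shows that it reaches $a+2\psi(a)$ in the remaining time with probability at most $1/2$.

Let $b_0$ be its starting gap, and put $b_{i+1}=\min_{a\ge b_i}\{a+2\psi(a)\}$, stopping once $b_i>N$. To pass from $b_i$ to $b_{i+1}$, the walk must visit the minimiser. It therefore reaches $b_\rho$ with probability at most $2^{-\rho}$.

For $b_i\le a<b_{i+1}$ we have $\psi(a)\ge(b_{i+1}-a)/2$. So these gaps have total weight at most $2\{1+\log(N+1)\}$. The downward direction is identical.

**Step 2: the walks of one kind started from an interval of weight at most $4w$ end in at most $\kappa$ gaps, except with probability $2^{-\rho}$.** We treat backward walks. For forward walks, transpose $K$.

Say that site $z$ *survives* if the backward walks from $(u,z-1)$ and $(u,z)$ are distinct at time $s$. Until they meet, at most one of them moves at each step, so they behave like independent walks. Let $V_1,V_2$ be the endpoints of independent versions. These versions are exchangeable after meeting, so
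$$\mathbb P(z\text{ survives})=\mathbb P(V_2>V_1)-\mathbb P(V_2<V_1).$$
Duality gives $\mathbb P(V_2\ge y)-\mathbb P(V_1\ge y)=K(y,z)$, with $K$ taken as zero outside its range. The right-hand side of the display vanishes if $V_2$ is replaced by an independent copy of $V_1$. Subtracting, we find
$$\mathbb P(z\text{ survives})=\mathbb E\{K(V_1,z)+K(V_1+1,z)\}\le2\max_yK(y,z).$$

If $y\le z$, sum the TP$_2$ inequality $K(y,z)K(y',z')\le K(y,z')K(y',z)$ over $y'>y$ and $z'<z$. This gives $K(y,z)\{\varphi(z)-1\}\le1$. If $y>z$, summing over $y'<y$ and $z'>z$ gives the same bound. Since also $K(y,z)\le1$, we get $K(y,z)\le3/\psi(z)$. So $z$ survives with probability at most $6/\psi(z)$.

By duality, $z$ survives exactly when some future path from time $s$ ends at $(u,z)$. Paths with different endpoints use disjoint sets of the coins $d_r$. We now use Reimer's (2000) inequality: for independent fair coins, the probability that several events can be certified by pairwise disjoint sets of coins is at most the product of their probabilities. It shows that at least $\kappa$ sites between gaps of the interval survive with probability at most $(24w)^\kappa/\kappa!\le2^{-\rho}$. The number of distinct endpoints is one more than the number of survivors.

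**Step 3: uniformity.** Fix $s$. As $u$ increases, the integer vector $\psi$ increases, so it takes at most $(N+1)^2$ values. For each value, it suffices to check Step 1 at the last corresponding $u$ and Step 2 at the first.

Let $\mathcal B_s$ be the event that either conclusion fails for forward walks from time $s$, for some $u$ and some starting gap or interval. Then $\mathcal B_s$ depends only on $(c_r)_{r>s}$, and
$$\mathbb P(\mathcal B_s)\le CN^42^{-\rho}\le CM^{-4}.$$

Let $\mathcal E_s$ be the event that $s\in\mathcal T$, or that the forward strands at time $s$ are placed so that step $s+1$ could merge two bundles. This event depends only on $(c_r)_{r\le s}$ and $(d_r)$, so it is independent of $\mathcal B_s$. A possible merger occurs with probability at least $1/2$. Hence $\sum_s\mathbb P(\mathcal E_s)\le Ck$, and
$$\mathbb P(\mathcal B_s\text{ occurs for some }s\in\mathcal T)\le CkM^{-4}\le CM^{-3}.$$
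The same argument applies to backward walks.

Outside these exceptional events, two touching walks have ranges whose union is an interval of weight at most $2w$. All backward walks that touch a given forward walk therefore start in one interval of weight at most $4w$. Step 2 gives assertion 1, and assertion 2 is symmetric. ∎

*Proof of Lemma A.4.* **Step 1: new patterns arise at contacts.** At most $k+1$ patterns occur at time 0. A step changes the pattern at no more than two sites, so events create at most $6k$ new patterns. We also set aside the two constant patterns.

Any other pattern first appears at some $(t,x)$, where $t$ is a swap that is not an event. It did not occur at time $t-1$, so there are $i,j$ with
$$\gamma_i(t)<x\le\gamma_j(t),\qquad\gamma_i(t-1)\ge\gamma_j(t-1).$$
Two forward strands cannot behave in this way, and for two backward strands the step would be an event. So one strand is forward and the other backward.

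If only one of them moves, they are at distance one at time $t$. If both move, then at time $t$ the backward strand is at $e_t$ and the forward strand is at $e_t\pm1$. In either case they occupy the two gaps adjacent to $x$. We call this a *contact* of the pair.

**Step 2: clean pairs.** Call a pair $(\gamma,\gamma')$ *clean* on $[s,u]$ if three conditions hold:

- $\gamma$ is forward and $\gamma'$ is backward throughout;
- neither of their bundles changes;
- no query in $(s,u]$ is made at a gap weakly between them.

The contacts of a clean pair during $[s,u]$ produce at most two patterns, one for each order of $\gamma$ and $\gamma'$. To see this, note that a strand that is forward throughout keeps its order relative to $\gamma$. One that is backward throughout keeps its order relative to $\gamma'$. A strand that changes kind is strictly on one side of both at that moment. It stays on that side of $\gamma'$ before, and of $\gamma$ afterwards.

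The times in $\mathcal T$ cut $[0,T]$ into at most $6k+1$ *slabs*. Each slab is a single event or contains no event. On a slab without events, every forward–backward pair is clean. In particular, $Z\le Ck^3$ always.

**Step 3: charging to events.** Work on the event of Lemma A.5. Arrange the slabs in time order as the leaves of a balanced binary tree, of depth at most $C\log(2k)$. Each node is a time interval with endpoints in $\mathcal T$.

For a contact from Step 1, let $[s,u]$ be the largest node that contains its slab and on which its pair $(\gamma,\gamma')$ is clean. This is not the root, because no strand is forward at time 0. Suppose that the sibling node lies to the left. The other case follows by reversing time.

There is a step $r$ in the sibling such that the pair is clean on $[r,u]$ but not on $[r-1,u]$. This step is an event. If it is a query, its gap lies weakly between $\gamma(r)$ and $\gamma'(r)$. If it is a swap, one of these two positions is within distance one of $e_r$. Either way, some gap $a$ within distance one of the gap of step $r$ lies weakly between $\gamma(r)$ and $\gamma'(r)$.

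The forward walk from $(r,a)$ does not cross $\gamma$, and $\gamma$ touches $\gamma'$ during $[s,u]$. Distances change by at most two in one step, so this walk touches $\gamma'$ during $[r,u]$.

Now fix $r$ and $[s,u]$. There are at most three choices of $a$, so Lemma A.5 leaves at most $3\kappa$ choices of $\gamma'(r)$. Since the bundle of $\gamma'$ does not change, this position determines $\gamma'$ on $[r,u]$. Given $\gamma'$, the same lemma leaves at most $\kappa$ choices of $\gamma(u)$, and this determines $\gamma$ on $[s,u]$. By Step 2, these choices produce at most $6\kappa^2$ patterns.

Each event lies in the siblings of at most $C\log(2k)$ nodes. Hence $Z\le Ck\kappa^2\log(2k)\le Ck\log^5M$. The exceptional event contributes at most $Ck^3M^{-3}\le C$ to $\mathbb EZ$. ∎

### A.5 From information to transport

*Proof of Proposition A.2.* Draw $z_1,z_2,\dots$ independently from $\mu$, and independently of the particle system. Put $g_j=g_{z_j}(\xi)$. Let $\mathcal G_j$ be generated by all the $z_i$ and by $g_1,\dots,g_j$. Define
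$$L(x)=\int g_z(x)\,\mu(dz),\qquad a_j=\mathbb P(g_j=1\mid\mathcal G_{j-1}),\qquad b_j=\mathbb P(g_j=1\mid\mathcal G_{j-1},\eta).$$

**Step 1: positive dependence.** Let $f$ be 1-Lipschitz for $d$, and put $F_j=\mathbb E[f(\xi)\mid\mathcal G_j]$. Then
$$F_j-F_{j-1}=(g_j-a_j)\,\Delta_j(f),\qquad\Delta_j(f)=\frac{\operatorname{cov}(f(\xi),g_j\mid\mathcal G_{j-1})}{a_j(1-a_j)},$$
where $\Delta_j(f)=0$ if $a_j\in\{0,1\}$.

Given $\mathcal G_{j-1}$, the mass function $\nu$ of $\xi$ is a product of TP$_2$ factors and indicators of intervals. It therefore satisfies $\nu(x\vee y)\nu(x\wedge y)\ge\nu(x)\nu(y)$. The FKG inequality (Fortuin et al., 1971) states that increasing functions are nonnegatively correlated under such a law.

For $x\le y$ we have $d(x,y)=L(y)-L(x)$, so both $L+f$ and $L-f$ are increasing. Consequently $|\Delta_j(f)|\le\Delta_j:=\Delta_j(L)$.

Let $\Lambda$ be the least power of two with $\Lambda\ge Nq$. The difference $|f(\xi)-F_\Lambda|$ is at most the $\mu$-mass of the pairs missed by $z_1,\dots,z_\Lambda$. This mass has mean at most $q/\Lambda\le1/N$.

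Condition the telescoping sum for $f(\xi)-\mathbb Ef(\xi)$ on $\eta$. The resulting bounds do not involve $f$, so Kantorovich duality gives
$$\mathbb E\,W_d\big(\mathrm{Law}(\xi\mid\eta),\mathrm{Law}(\xi)\big)\le\frac1N+\sum_{j\le\Lambda}\mathbb E\big[|b_j-a_j|\,\Delta_j\big]. \tag{5}$$

**Step 2: dyadic groups of queries.** The divergence between Bernoulli laws satisfies $(b-a)^2\le2(a+b)\,\mathrm{kl}(b\|a)$. The same holds with $2-a-b$ in place of $a+b$. Put $i_j=\mathbb E[\mathrm{kl}(b_j\|a_j)\mid\mathcal G_{j-1}]$. Since $\mathbb E[b_j\mid\mathcal G_{j-1}]=a_j$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|b_j-a_j|\;\big|\;\mathcal G_{j-1}\big]\le\{8\,i_j\,a_j(1-a_j)\}^{1/2}.$$
By the chain rule and Proposition A.1, applied conditionally on the $z_i$,
$$\sum_{j\le k}\mathbb E\,i_j\le Ck\log^6(Nk)/N.$$

Next, $\mathbb E[a_j(1-a_j)\Delta_j^2]$ is the variance of the $j$th increment of the martingale $\mathbb E[L(\xi)\mid\mathcal G_j]$. Given $\xi$, the $g_j$ are independent Bernoulli variables with mean $L(\xi)$. For even $k$, therefore,
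$$\sum_{k/2<j\le k}\mathbb E[a_j(1-a_j)\Delta_j^2]\le\mathbb E\Big(L(\xi)-\frac2k\sum_{j\le k/2}g_j\Big)^2\le\frac1{2k}.$$
The corresponding term for $j=1$ is at most $1/4$.

By Cauchy–Schwarz again, each dyadic group $k/2<j\le k$ contributes at most $C\log^3(Nk)/\sqrt N$ to (5). There are at most $C\log(Nq)$ groups. ∎

### A.6 Lower bounds

We use Assouad's lemma (see Tsybakov, 2009) in the following form. Suppose that laws $P_\theta$, indexed by sign vectors, are at distance at least $\sum_Iw_I\mathbf 1\{\theta_I\ne\theta'_I\}$ from each other. Suppose also that changing one sign changes the law of the sample by at most $1/2$ in total variation. Then the minimax risk is at least $\sum_Iw_I/8$.

*Proof of Corollary 4.3.* For the upper bound, take $p=\lceil n^{1/(2\alpha)}\rceil$ in Theorem 4.2. For the lower bound, use constant curves with values $0$ and $B/2$, where the latter has probability $1/2\pm c/\sqrt n$. ∎

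*Proof of Theorem 4.4.* **Step 1: the processes.** For $i=1,\dots,K$, divide $[0,1]$ into $4^i$ equal intervals, said to have level $i$. Intervals of level $K$ are called cells. To each interval $I$ attach an independent Bernoulli variable $\zeta_I$ with mean
$$\frac{1+\varepsilon\theta_I}{200K},\qquad\theta_I=\pm1,\qquad\varepsilon=\tfrac12\min\{1,\sqrt{K/n}\}.$$
Fix $1\ge v_1>\dots>v_K\ge1/2$. The value of a cell is $v_i$ if $i$ is the least level at which the interval containing it has $\zeta_I=1$. The value is $0$ if there is no such level.

Suppose that $i$ is the least level of an interval beginning at a given cell. If the preceding value exceeds $v_i$, it persists. Otherwise the new value $V\in\{0,v_K,\dots,v_i\}$ is drawn independently of the past.

We turn these values into a continuous curve, starting at 0 and equal to the cell's value on the second half of each cell. A persisting value is held constant. For the other case, let $\beta$ be an independent Brownian motion. Let $m_s(y)$ be the posterior mean of $V$ given $sV+\beta_s=y$, computed under the *uniform* prior on its possible values. In the first quarter of the cell, the curve moves linearly to the prior mean. In the second quarter it follows $m_s(sV+\beta_s)$, $0\le s<\infty$, on a deterministic time scale.

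This piece stays in $(0,v_i)$ and converges to $V$. The function $m_s$ is strictly increasing, and $sV+\beta_s$ is a diffusion with smooth bounded drift for every law of $V$. The resulting law $P_\theta$ therefore belongs to $\mathcal S_0$.

Given the $\zeta_I$, the law of the curve does not depend on $\theta$. Changing one sign thus gives a sample divergence of at most $n\varepsilon^2/(20K)\le1/80$. Pinsker's inequality gives the total variation condition.

**Step 2: a Lipschitz functional.** Fix $\theta,\theta'$ and put $s_I=(\theta_I-\theta'_I)/2$. For a vector $y\in[0,1]^p$ indexed by the cells, let $a_I$ be its mean over $I$.

Define $f_I$ recursively as the projection of the mean of the $f_{I'}$, over the four children $I'$ of $I$, onto the interval
$$[\,s_I-4(1-a_I),\ s_I+4(1-a_I)\,].$$
For a cell, the mean over children is taken to be zero. Let $f$ be the mean of the $f_I$ at level 1. Induction gives four properties:

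- $f$ is 4-Lipschitz for the average absolute distance;
- $f_I=s_I$ when $a_I=1$;
- the projection has no effect when $a_I\le1/2$;
- $|f_I|\le\min(1,2a_I)$.

For a curve $x$, obtain $y$ from $\min(2x_+,1)$, either by evaluation on the grid or by averaging over the second half of each cell. Then $f$ is 8-Lipschitz for the grid cost in the first case, and 16-Lipschitz on $L^1$ in the second. Under $P_\theta$, in both cases, $y$ indicates the cells with a nonzero value.

**Step 3: separation.** Let the $\zeta$'s be independent with any means at most $1/(100K)$. Fix $I$ with $s_I\ne0$, and let $y^0,y^1$ be the vectors obtained by setting $\zeta_I=0,1$.

Consider the event that $a_{I'}(y^0)\le1/8$ for every $I'\supseteq I$. Its failure probability is at most $8/100$. To see this, increase all means to $1/(100K)$, which makes all intervals of a given level equivalent. Then apply Doob's inequality to the averages of $y$ over the intervals containing a uniform random time, using $\mathbb E\,y_j\le1/100$.

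On this event, no projection acts at a strict ancestor of $I$, for either $y^0$ or $y^1$. Hence
$$s_I\{f(y^1)-f(y^0)\}=|I|\{1-s_If_I(y^0)\}\ge\tfrac34|I|.$$
Off the event, this quantity is at least $-4|I|$. Its expectation is therefore at least $|I|/3$.

Differentiating $\mathbb Ef$ along the segment between the two vectors of Bernoulli means gives
$$\mathbb E_\theta f-\mathbb E_{\theta'}f\ge\frac{\varepsilon}{300K}\sum_I|I|\,\mathbf 1\{\theta_I\ne\theta_I'\}.$$
Since $\sum_I|I|=K$, Assouad's lemma gives a risk of at least $c\varepsilon$ for both $W_{\mathbf t}$ and $W$. For the statement about $W$, take $K=n$. ∎

*Proof of Proposition 4.5.* By equivalence of norms, there are $4n$ polynomials $f_i$ of degree less than $d$, with coefficients in $[0,d^{-2}]$, whose pairwise $L^1$ distances are at least $\delta=c_d'n^{-1/d}\le1$. Group them in $2n$ pairs, and let a sign vector $\theta$ select one member of each pair.

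Draw $i$ uniformly from the selected indices and put $X=f_i+\delta U/4$. Here $U\in[0,1]$ has independent binary digits with mean $q_i$, and the $q_i\in(1/2,1)$ are distinct.

The law of $U$ given $i$ is carried by a set whose Hausdorff dimension is the binary entropy of $q_i$. It vanishes on sets of smaller dimension (Billingsley, 1965). For each fixed $t$, the laws of $X(t)$ for different $i$ are therefore mutually singular. So $X(t)$ determines the whole curve almost surely, and $X$ has the simple Markov property.

Each differing sign forces mass $1/(2n)$ to move by at least $\delta/2$. Changing one sign changes the law of the sample by at most $1/2$ in total variation. Assouad's lemma gives the lower bound $\delta/16$. ∎
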